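\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bb}{\mathbf b}
\newcommand{\bx}{\mathbf x}
\newcommand{\bo}{\mathbf 0}
\newcommand{\bbe}{\boldsymbol\beta}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Averaged regression quantile processes]{Averaged regression quantile processes: an elementary proof of their asymptotic equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jure\v{c}kov\'a, Schindler and Picek showed that the averaged regression quantile and its two-step version agree with the shifted order statistics of the model errors up to $o_p(n^{-1/2})$, uniformly on compact sets of levels. We derive this theorem from Bernstein's inequality and convexity, with no asymptotic representation of any estimator, and obtain the bound $n^{-3/4}\log^2n$. The original proof tacitly takes the error density to be positive at its quantiles; we show that this is necessary.
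\end{abstract}
\maketitle

\section{Introduction}

Many measures of risk, among them the expected shortfall $-\alpha^{-1}\int_0^\alpha F^{-1}(u)\,du$, are functionals of a quantile function. They are easy to estimate from an ordered sample from $F$. Often, however, such a sample is seen only through the regression model
\begin{equation}\label{model}
Y_i=\beta_0+\bx_i^\top\bbe+e_i,\qquad i=1,\dots,n,
\end{equation}
with independent errors $e_i$ and unknown $\beta_0\in\R$, $\bbe\in\R^p$. One then needs a substitute for the ordered errors $e_{n:1}\le\dots\le e_{n:n}$. The covariates $\bx_i$ may depend on $n$; we treat them as nonrandom (see Remark~\ref{rem1}). Write $\bx_i^*=(1,\bx_i^\top)^\top$, and let $\bar\bx_n$, $\bar\bx_n^*$, $\bar Y_n$ denote the averages.

One substitute comes from the regression $\alpha$-quantile $\widehat\bbe^*_n(\alpha)$ of \cite{KB}, which is any minimizer over $\bb^*\in\R^{p+1}$ of
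\begin{equation}\label{RQ}
\sum_{i=1}^n\rho_\alpha(Y_i-\bx_i^{*\top}\bb^*),\qquad \rho_\alpha(u)=\alpha u+(-u)^+ .
\end{equation}
The \emph{averaged regression quantile} of \cite{JP14} is $\bar B_n(\alpha)=\bar\bx_n^{*\top}\widehat\bbe_n^*(\alpha)$. Another substitute, the \emph{averaged two-step regression quantile} $\widetilde B_n(\alpha)$, goes back to \cite{JP05}; it is an order statistic of the residuals from a rank estimate of $\bbe$.

The main result of Jure\v{c}kov\'a, Schindler and Picek \cite[Theorem 2]{JSP} is that both substitutes equal $\beta_0+\bar\bx_n^\top\bbe+e_{n:[n\alpha]}+o_p(n^{-1/2})$, uniformly for $\alpha$ away from $0$ and $1$. Their proof combines five earlier results: the Bahadur representation of sample quantiles, the asymptotic representation of the R-estimator, a lemma of \cite{RC}, a uniform asymptotic linearity lemma of \cite{book}, and the theorem of \cite{JP14} on $\bar B_n(\alpha)$. The last of these is in turn obtained from the asymptotic representation of regression quantiles; see the recent account in \cite{JPK}. The slopes, as a process in $\alpha$, are treated in \cite{J21} through a uniform quadratic approximation.

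Our proof needs none of these results. It rests on two consequences of centering the covariates. First, a small change of the slopes hardly changes the number of residuals below a given point, so it hardly moves their order statistics. Since $\bar B_n(\alpha)$ and $\widetilde B_n(\alpha)$ are both quantiles of residuals, a crude bound on the slopes suffices for both. Second, at a fixed intercept the change of the criterion \eqref{RQ} with the slopes does not depend on $\alpha$. Hence a single inequality bounds the slopes at all levels, and also the R-estimator.

The individual devices are known. Bernstein's inequality on a grid is the method of Bahadur \cite{Bah}; a grid combined with optimality in the intercept alone is also used, for panel data, in \cite{CW}. The cancellation due to centering is familiar from residual empirical processes \cite{Koul}, and confining the minimizer of a convex function by its values on a sphere is standard \cite{Pol}. That the slopes of a regression quantile form an R-estimator was noted in \cite{J17}. Mixtures of the criteria \eqref{RQ} are related to rank-weighted criteria in \cite{BKK} and \cite[Remark 6]{TWZZ}. Our contribution is the short route through them.

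Section 2 gives, for completeness, a direct proof of the finite-sample Theorem 1 of \cite{JSP}. The main theorem is proved in Section 3, which does not depend on Sections 2 and 4. Section 4 shows that it fails if the density vanishes at a quantile.

\section{Behavior of $\bar B_n(\alpha)$ under a finite $n$}

Let $\mathbf X_n^*$ be the matrix with rows $\bx_i^{*\top}$, and suppose that it has rank $p+1$. As in \cite{J16}, the extreme regression quantile $\widehat\bbe_n^*(1)$ minimizes $\bar\bx_n^{*\top}\bb^*$ subject to $\bx_i^{*\top}\bb^*\ge Y_i$ for all $i$. This problem and \eqref{RQ} are linear programs. An optimal base consists of $p+1$ observations $i_1,\dots,i_{p+1}$ which the solution fits exactly and whose rows form a nonsingular submatrix $\mathbf X_{n1}^*$ of $\mathbf X_n^*$.

\begin{theorem}\label{T1}
Let $0<\alpha\le1$. The solution with the optimal base $i_1,\dots,i_{p+1}$ satisfies
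\[
\bar B_n(\alpha)=\sum_{k=1}^{p+1}w_kY_{i_k},\qquad \sum_{k=1}^{p+1}w_k=1,\qquad\text{where }\ \mathbf w^\top=\bar\bx_n^{*\top}(\mathbf X_{n1}^*)^{-1}.
\]
Moreover, $\bar B_n(\alpha)\le\bar B_n(1)\le\max_iY_i$. If the errors have continuous distributions and no $\bx_i$ equals $\bar\bx_n$, then the last inequality is almost surely strict.
\end{theorem}

\begin{proof}
Multiplying $\mathbf w^\top\mathbf X_{n1}^*=\bar\bx_n^{*\top}$ by $\widehat\bbe_n^*(\alpha)$ gives the first identity, and reading its first coordinate gives the second. The criterion \eqref{RQ} is at least $n(1-\alpha)(\bar\bx_n^{*\top}\bb^*-\bar Y_n)$, with equality at $\widehat\bbe_n^*(1)$. Hence $\bar B_n(\alpha)\le\bar B_n(1)$.

Let $Y_j=\max_iY_i$. The hyperplane $\bx\mapsto Y_j+h(\bx_j-\bar\bx_n)^\top(\bx-\bx_j)$ lies on or above all observations for $h=0$. It does so for small $h>0$ too if the maximum is unique, as it almost surely is for continuous errors. For such $h$ we get $\bar B_n(1)\le Y_j-h\|\bx_j-\bar\bx_n\|^2$.
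\end{proof}

The proviso $\bx_i\ne\bar\bx_n$ is absent from \cite{JSP}, but it is needed: if $\bx_j=\bar\bx_n$, then $\bar B_n(1)=Y_j$ whenever $Y_j$ is the largest response.

\section{Asymptotic equivalence of $\widetilde B_n(\alpha)$ and $\bar B_n(\alpha)$}

Fix $\lambda\in(0,1)$ and put $\varphi_\lambda(u)=\lambda-I[u<\lambda]$. We allow each of the three kinds of scores considered in \cite{JSP}. They all have the form
\begin{equation}\label{scores}
A_n(j)=\lambda-\PP(K\ge j),\qquad j=1,\dots,n,
\end{equation}
for an auxiliary random integer $K\in\{0,\dots,n\}$ with $\E(K-n\lambda)^2\le n$:
\[
\begin{array}{lll}
\text{(a)}& A_n(j)=\E\varphi_\lambda(U_{n:j}), & K\text{ binomial }(n,\lambda);\\[1mm]
\text{(b)}& A_n(j)=n\int_{(j-1)/n}^{j/n}\varphi_\lambda(u)\,du,\qquad & K=[n\lambda+U_1];\\[1mm]
\text{(c)}& A_n(j)=\varphi_\lambda\big(\tfrac{j}{n+1}\big), & K=\lceil(n+1)\lambda\rceil-1.
\end{array}
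\]
Here $U_1,\dots,U_n$ are independent and uniform on $(0,1)$, and $[\,\cdot\,]$ is the integer part. The R-estimator $\widetilde\bbe_{nR}$ is any minimizer of Jaeckel's dispersion \cite{Jae}
\begin{equation}\label{disp}
\mathcal D_n(\bb)=\sum_{j=1}^n\big(A_n(j)-\bar A_n\big)\,(Y_i-\bx_i^\top\bb)_{n:j},
\end{equation}
where $(\cdot)_{n:j}$ denotes the $j$-th smallest of the $n$ values and $\bar A_n$ is the mean score (see Remark~\ref{rem2}). The averaged two-step regression quantile is
\[
\widetilde B_n(\alpha)=\big(Y_i-(\bx_i-\bar\bx_n)^\top\widetilde\bbe_{nR}\big)_{n:[n\alpha]}.
\]
We work under the following conditions.
\begin{description}
\item[(A1)] The errors have a common distribution function $F$ with an absolutely continuous density $f$, and $\mathcal I(f)=\int(f'/f)^2\,dF<\infty$.
\item[(A2)] $n^{-1}\sum_{i=1}^n(\bx_i-\bar\bx_n)(\bx_i-\bar\bx_n)^\top$ tends to a positive definite matrix.
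\item[(A3)] $\max_i\|\bx_i-\bar\bx_n\|=o(n^{1/4})$.
\item[(P)] $f(z)>0$ whenever $0<F(z)<1$.
\end{description}
Conditions (A1)--(A3) are assumed in \cite{JSP}. Condition (P) is not listed there, but it is used, since the proof divides by $f(F^{-1}(\alpha))$ for every $\alpha$. By Theorem~\ref{T3} below, it excludes only those $F$ for which the assertion is false.

\begin{theorem}\label{T2}
Assume {\rm(A1)--(A3)} and {\rm(P)}, and let $0<\varepsilon<\frac12$. Put $\mu_n=\beta_0+\bar\bx_n^\top\bbe$ and $\delta=n^{-3/4}\log^2n$. With probability tending to $1$,
\begin{equation}\label{main}
|\widetilde B_n(\alpha)-\mu_n-e_{n:[n\alpha]}|\le\delta
\quad\text{and}\quad
|\bar B_n(\alpha)-\mu_n-e_{n:[n\alpha]}|\le\delta
\end{equation}
for all $\alpha\in[\varepsilon,1-\varepsilon]$ and all choices of the minimizers. In particular, uniformly over these $\alpha$,
\begin{align*}
\text{\rm(i)}\quad& n^{1/2}\big(\widetilde B_n(\alpha)-\mu_n-e_{n:[n\alpha]}\big)=o_p(1),\\
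\text{\rm(ii)}\quad& n^{1/2}\big(\widetilde B_n(\alpha)-\bar B_n(\alpha)\big)=o_p(1).
\end{align*}
\end{theorem}

\begin{proof}
Decrease $\varepsilon$ so that $\varepsilon<\lambda<1-\varepsilon$. Throughout, $n$ is large, and $c,C$ are positive constants that may change from line to line. By (P), $f\ge c$ on a neighborhood of $J=[F^{-1}(\varepsilon/2),F^{-1}(1-\varepsilon/2)]$. Let $r=n^{-1/2}\log n$. For $\bb\in\R^p$ put $d_i=(\bx_i-\bar\bx_n)^\top\bb$, so that $\sum_id_i=0$, and define
\[
N(t,\bb)=\sum_{i=1}^nI[e_i\le t+d_i],\qquad S(t,\bb)=\sum_{i=1}^n(t+d_i-e_i)^+ .
\]

\emph{Step 1. With probability tending to $1$, for all $t\in J$,}
\begin{alignat}{2}
N(t-\delta,\bo)<N(t,\bb)&<N(t+\delta,\bo)&\qquad&\text{whenever }\|\bb\|\le r,\label{N}\\
S(t,\bb)&>S(t,\bo)+1&&\text{whenever }\|\bb\|=r.\label{S}
\end{alignat}
We use Bernstein's inequality \cite[Section 2.8]{BLM}: if $X$ is a sum of independent variables $X_i$ with $|X_i|\le1$ and $\sum_i\E X_i^2\le v$, then
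\[
\PP(X\le\E X-s)\le\exp\{-s^2/(2v+2s)\},\qquad s>0.
\]
Fix $t$ within distance $\delta$ of $J$, and $\bb$ with $\|\bb\|\le r$. By (A3), $\max_i|d_i|=o(1)$. By (A2) and H\"older's inequality,
\begin{equation}\label{d}
\sum d_i^2\le C\log^2n,\quad \sum|d_i|^{3/2}\le Cn^{1/4}\log^{3/2}n,\quad \sum|d_i|\le Cn^{1/2}\log n .
\end{equation}
The Cauchy--Schwarz inequality gives $|f(y)-f(z)|^2\le\mathcal I(f)|F(y)-F(z)|$. Thus $f$ is bounded, and therefore $|f(y)-f(z)|\le C|y-z|^{1/2}$. As $\sum d_i=0$,
\[
|\E N(t,\bb)-nF(t)|=\Big|\sum\big(F(t+d_i)-F(t)-d_if(t)\big)\Big|\le C\sum|d_i|^{3/2}=o(n\delta).
\]
Consequently, each of the two sums
\begin{equation}\label{two}
N(t+\delta/2,\bo)-N(t,\bb),\qquad N(t,\bb)-N(t-\delta/2,\bo)
\end{equation}
has mean at least $cn\delta=cn^{1/4}\log^2n$. Its $i$-th term has second moment at most $C(\delta+|d_i|)$, so we can take $v=Cn^{1/2}\log n$. Hence each sum is positive except with probability $\exp(-c\log^3n)$ at most.

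If $\|\bb\|=r$, then $\sum d_i=0$ and (A2) also give
\[
\E\big(S(t,\bb)-S(t,\bo)\big)=\sum\int_0^{d_i}\big(F(t+u)-F(t)\big)\,du\ge c\sum d_i^2\ge c\log^2n .
\]
The $i$-th term of $S(t,\bb)-S(t,\bo)$ is bounded by $|d_i|$, so we can take $v=C\log^2n$. Hence this difference exceeds $2$ except with probability $\exp(-c\log^2n)$ at most.

Now let $t'$ run over the multiples of $n^{-2}$ within $\delta$ of $J$. Let $\bb'$ run over an $n^{-2}$-net of the ball $\|\bb\|\le r$ that contains an $n^{-2}$-net of its boundary sphere. We need only $O(n^{2p+2})$ pairs $(t',\bb')$, so with probability tending to $1$ the above conclusions hold at all of them. Rounding $(t,\bb)$ to this grid, with the sphere rounded into the sphere, changes $t$ and each $d_i$ by $o(1/n)$. It therefore changes $S$ by $o(1)$, which gives \eqref{S}. Choosing instead $t'\in[t+\delta/4,t+\delta/2]$, we get from the positivity of \eqref{two}
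\[
N(t,\bb)\le N(t',\bb')<N(t'+\delta/2,\bo)\le N(t+\delta,\bo).
\]
The choice $t'\in[t-\delta/2,t-\delta/4]$ gives the other half of \eqref{N}.

\smallskip
By the law of large numbers, with probability tending to $1$ we also have $e_{n:[n\alpha]}\pm\delta\in J$ for $\alpha=\varepsilon$ and $\alpha=1-\varepsilon$, and hence for all $\alpha$ in between. Fix a sample without ties which has this property and satisfies \eqref{N} and \eqref{S}. The rest of the proof is deterministic.

\smallskip
\emph{Step 2. Slope errors of norm at most $r$ are harmless.}
Let $q_1(\bb)\le\dots\le q_n(\bb)$ be the ordered values of $e_i-d_i$. Let $\alpha\in[\varepsilon,1-\varepsilon]$, $k=[n\alpha]$ and $\|\bb\|\le r$. Since $N(e_{n:k},\bo)=k$, inequality \eqref{N} gives $N(e_{n:k}-\delta,\bb)<k<N(e_{n:k}+\delta,\bb)$. Therefore
\begin{equation}\label{window}
[q_k(\bb),q_{k+1}(\bb)]\subset[e_{n:k}-\delta,\,e_{n:k}+\delta]\subset J .
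\end{equation}
The hyperplane with slopes $\bbe+\bb$ and height $\mu_n+t$ at $\bar\bx_n$ has residuals $e_i-d_i-t$. Hence the slope error $\widehat\bb$ of the regression $\alpha$-quantile minimizes
\begin{equation}\label{G}
G_\alpha(\bb)=\min_t\sum_{i=1}^n\rho_\alpha(e_i-d_i-t),
\end{equation}
and $\bar B_n(\alpha)-\mu_n$ is a corresponding minimizing $t$. The sum in \eqref{G} has right derivative $N(t,\bb)-n\alpha$ in $t$, so every minimizing $t$ lies in $[q_k(\bb),q_{k+1}(\bb)]$. Also $\widetilde B_n(\alpha)-\mu_n=q_k(\widetilde\bb)$, where $\widetilde\bb=\widetilde\bbe_{nR}-\bbe$. Thus \eqref{main} follows from \eqref{window} once we know that $\|\widehat\bb\|\le r$ and $\|\widetilde\bb\|\le r$.

\smallskip
\emph{Step 3. The slope errors have norm at most $r$.}
A convex function that is strictly larger on a sphere than at its center has all its minimizers inside the sphere. Each $G_\alpha$ is convex, being a partial minimum of a convex function. Let $\|\bb\|=r$ and $\alpha\in[\varepsilon,1-\varepsilon]$, and let $t$ attain the minimum in \eqref{G}. Then $t\in J$ by \eqref{window}, so $\sum d_i=0$ and \eqref{S} yield
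\begin{equation}\label{gap}
G_\alpha(\bb)-G_\alpha(\bo)\ge\sum\big(\rho_\alpha(e_i-d_i-t)-\rho_\alpha(e_i-t)\big)=S(t,\bb)-S(t,\bo)>1 .
\end{equation}
This proves $\|\widehat\bb\|<r$.

For $m=1,\dots,n$, inserting the minimizer $t=q_m(\bb)$ into \eqref{G} gives
\[
G_{m/n}(\bb)=\sum_{j=1}^n\Big(\frac mn-I[j\le m]\Big)q_j(\bb),
\]
and for $m=0$ both sides vanish. By \eqref{scores}, $A_n(j)-\bar A_n=\E(K/n-I[j\le K])$. Hence, with the expectation taken over $K$ only,
\begin{equation}\label{mix}
\mathcal D_n(\bbe+\bb)=\E\,G_{K/n}(\bb),\qquad\bb\in\R^p,
\end{equation}
which is convex. By Chebyshev's inequality, $K/n\notin[\varepsilon,1-\varepsilon]$ with probability at most $C/n$. For these values of $K$ we use the trivial bound $|G_{K/n}(\bb)-G_{K/n}(\bo)|\le\sum|d_i|$, and for the others we use \eqref{gap}. In view of \eqref{d}, on the sphere $\|\bb\|=r$,
\begin{equation}\label{last}
\mathcal D_n(\bbe+\bb)-\mathcal D_n(\bbe)\ge1-\frac Cn\Big(1+\sum|d_i|\Big)>\frac12 .
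\end{equation}
This proves $\|\widetilde\bb\|<r$.
\end{proof}

\begin{remark}\label{rem1}
Since \eqref{window} holds on the whole ball, $\widetilde\bbe_{nR}$ may be replaced by any $\sqrt n$-consistent estimator of $\bbe$. This covers \cite[Remark 1]{JSP}. Condition (A3) was needed only in the weaker form $\max_i\|\bx_i-\bar\bx_n\|=o(n^{1/2}/\log n)$. Random covariates that are independent of the errors and satisfy (A2) and (A3) almost surely are handled by conditioning.
\end{remark}

\begin{remark}\label{rem2}
Jaeckel's scores sum to zero, and accordingly we subtract $\bar A_n$ in \eqref{disp}, as is done in \cite{JPK}. The formula in \cite{JSP} omits this term. This makes no difference for the scores (a) and (b), where $\bar A_n=0$. For (c) we have $|n\bar A_n|\le1$, so the omission adds an affine function that changes the left side of \eqref{last} by at most $r\|\bar\bx_n\|$. The proof thus covers the uncentered criterion too if $r\|\bar\bx_n\|\to0$; by (A3), this is automatic when the $\bx_i$ do not depend on $n$. With no restriction on $\bar\bx_n$, the uncentered criterion may be unbounded below.
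\end{remark}

\section{Behavior of $\widetilde B_n(\alpha)$ under a vanishing density}

Condition (A1) does not imply (P), even for a strictly increasing $F$. For instance, $f(z)=(2\pi)^{-1/2}z^2e^{-z^2/2}$ has $\mathcal I(f)=3$. Near a zero of $f$ the errors are so sparse that an order statistic follows a single residual, and so inherits the error of the slope.

\begin{theorem}\label{T3}
Let $F$ satisfy {\rm(A1)} but not {\rm(P)}. Take $p=1$ and $x_i=(-1)^i$, so that {\rm(A2)} and {\rm(A3)} hold, and use the scores {\rm(b)}. Then the uniform assertion {\rm(i)} of Theorem~\ref{T2} fails for some $\lambda$ and $\varepsilon$.
\end{theorem}

\begin{proof}
Let $f(\xi)=0$ and $0<F(\xi)<1$. Choose $\eta>\xi$ such that $f(\eta)>0$ and $\lambda=F(\eta)$ is irrational, and let $n$ be even. The function $\alpha\mapsto G_\alpha(b)$ is linear between consecutive multiples of $1/n$, so the identity \eqref{mix} reads $\mathcal D_n(\beta+b)=G_\lambda(b)$. Hence $\widetilde b=(V_+-V_-)/2$, where $V_+$ and $V_-$ are the unique sample $\lambda$-quantiles of the errors with even and odd indices. These are independent, and by the central limit theorem for sample quantiles, $n^{1/2}\widetilde b$ has the normal limit with mean $0$ and variance $\lambda(1-\lambda)/f(\eta)^2$.

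Let $H=[\xi-h,\xi+h]$ and $\pi=\PP(e_1\in H)$. Since $f(\xi)=0$,
\[
\pi\le2h\int_H|f'|\le2h\Big(\pi\int_H(f'/f)^2\,dF\Big)^{1/2},
\]
so $\pi=o(h^2)$ as $h\to0$. It follows that $n^{1/2}\min_i|e_i-\xi|\to\infty$ in probability. Let $\Lambda=\{i:e_i<\xi\}$ and $k=|\Lambda|$. Then $e_{n:k+1}-e_{n:k}>2|\widetilde b|$ with probability tending to $1$.

Condition on $\Lambda$ and on the errors with indices outside $\Lambda$. With probability tending to $1$, the set $\Lambda$ is such that $V_\pm\ge\xi$. In that case $\widetilde b$ is fixed by the conditioning, while the index $i$ of $e_{n:k}$ is uniform on $\Lambda$. Each parity makes up a fraction $\frac12+o_p(1)$ of $\Lambda$. So with probability tending to $\frac12$ we have $-x_i\widetilde b=|\widetilde b|$, and because of the gap above $e_{n:k}$,
\[
\widetilde B_n(k/n)-\mu_n-e_{n:k}=q_k(\widetilde b)-e_{n:k}=|\widetilde b| .
\]
As $k/n\to F(\xi)$ in probability, (i) fails for every $\varepsilon<\min\{F(\xi),1-F(\xi)\}$.
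\end{proof}

\section{Conclusion}

The equivalence of $\bar B_n(\alpha)$, $\widetilde B_n(\alpha)$ and the shifted error quantile reduces to the two inequalities \eqref{N} and \eqref{S}, neither of which involves an estimator or the level $\alpha$. The first keeps the quantiles of the residuals in place, and the second keeps the slopes in a small ball. For risk analysis it follows that, with probability tending to $1$, every weighted average of either process over $[\varepsilon,1-\varepsilon]$ is within $n^{-3/4}\log^2n$ of the same average of the unobservable quantiles $\mu_n+e_{n:[n\alpha]}$.

\end{document}
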